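# How Large Can a Temporal Batch Be? Stability Thresholds for Memory-Based Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based Dynamic Graph Neural Networks (MDGNNs) keep a state at every vertex and update it whenever the vertex takes part in an event. For efficiency, all events of a temporal batch read the same pre-batch memory. The resulting temporal discontinuity is usually treated as noise or as lost information. This paper shows that it can also make a stable memory diverge exponentially, and studies the batch size at which this happens for linear memory modules. We first prove that an irreducible module is stable at a given batch size exactly when it has a vertex-wise $\ell_p$ Lyapunov norm. From this we derive a dichotomy. A $d$-dimensional module with decay factor $r<1$ either tolerates every batch size or tolerates fewer than $28d/(1-r)$ events per batch, and this order is optimal. For oscillating single-channel modules just above unit gain, we find the threshold exactly: it is the largest integer below the perplexity of the impulse response. For commuting modules, the largest finite threshold is of order $1/(1-r)$ under mean aggregation, but only $(1+o(1))\log^*\frac1{1-r}$ under last-message aggregation.

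## 1 INTRODUCTION

Many relational datasets arrive as streams of timestamped interactions. MDGNNs (Kumar et al., 2019; Rossi et al., 2020) summarize such a stream in one memory vector per vertex. When two vertices interact, each receives a message computed from the other's memory and uses it to update its own.

Processing one event at a time is slow, so events are grouped into temporal batches. A vertex is then updated once per batch, however many events it has. Su et al. (2024) call this *temporal discontinuity* and identify it as the obstacle to large batches. Their method, PRES, models the discrepancy as additive noise and filters it.

However, batching also changes the feedback between vertices. Under sequential processing, each version of a memory state is read by one partner and then overwritten. In a batch of $b$ events, the same version can be read by $b$ partners. A perturbation can thus be copied, and its copies can later be combined. Section 6 gives a module that is stable on every sequential stream, yet diverges on three vertices with batches of two events.

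This paper asks for the largest temporal batch size $b^*$ at which a memory module is stable on every stream. We answer the question for linear modules, with the following contributions:

- We prove that an irreducible module is stable at batch size $b$ if and only if, for some $p$ and some norm on a single memory vector, no batch increases the $\ell_p$ norm of the memory table (Theorem 1).

- We show that $b^*$ is either infinite or $O(d/(1-r))$, where $d$ is the memory dimension and $r$ its decay factor. The bound is optimal in both parameters (Theorem 2).

- We compute $b^*$ exactly for oscillating single-channel modules just above unit gain (Theorem 3). For commuting modules, we show that the aggregator decides between a linear and an iterated-logarithm law (Theorem 4). We also determine when the smoothing step of PRES removes the threshold for such modules (Proposition 1).

## 2 RELATED WORK

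**Temporal Batches in MDGNNs.** The last-message and mean aggregators are due to Rossi et al. (2020). Su et al. (2024) analyze gradient variance and convergence under a memory coherence assumption. Zhou & Ren (2025) derive a Lipschitz upper bound that grows with the batch size, and Zhang et al. (2026) bound the batching error under Lipschitz and bounded-step assumptions. Gharwi et al. (2026) learn to reconstruct the missing intra-batch states. These works give upper bounds or empirical remedies. To our knowledge, no necessary and sufficient condition for stability at a given temporal batch size has been established.

**Asynchronous Iterations and Robust Stability.** Chazan & Miranker (1969) showed that a linear iteration with matrix $M$ tolerates all bounded-delay asynchronous schedules exactly when $\rho(|M|)<1$. Similarly, the $\ell_1$ norm of an impulse response governs robustness to arbitrary time-varying feedback (Dahleh & Ohta, 1988). Our condition for tolerating *all* batch sizes is of this kind, and its sufficiency follows from the theory of the 1-radius (Protasov, 1997). Our subject is bounded batches, in which every vertex that is read is also overwritten. The classical conditions are no longer necessary there, and we determine the batch size at which they become so.

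**Lyapunov Norms.** For a fixed number of vertices, the theory of the joint spectral radius supplies an unstructured extremal norm (Barabanov, 1988). Separable Lyapunov functions have been studied for monotone systems (Dirr et al., 2015). Theorem 1 instead obtains separability from the interchangeability of vertices, in the spirit of Krivine's theorem (1976). Its proof uses two existing ideas: additive monotones obtained by Hahn–Banach separation (Fritz, 2017), and the fixed-point argument on dilations of Lindenstrauss & Tzafriri (1971). Lemma 2 follows the Wiener-algebra method of Nikolski (2006) and Szehr et al. (2015).

## 3 PRELIMINARY AND BACKGROUND

**Events and Batches.** An event is a pair $\{i,j\}$ of distinct vertices in $\{1,\dots,N\}$. A temporal batch $\mathcal B$ is an ordered list of events. A vertex is *active* if it occurs in the batch.

**Linear Memory Modules.** Each vertex has a state $s_i\in V=\mathbb R^d$. A *module* is a pair $(A,B)$ of real $d\times d$ matrices. A batch leaves inactive vertices unchanged and updates all active vertices simultaneously by

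$$s_i\leftarrow As_i+B\sum_jP_{ij}s_j. \tag{1}$$

Under the *last-message* aggregator, $P_{ij}=1$ if $j$ is the partner of $i$ in its last event of the batch, and $P_{ij}=0$ otherwise. Under the *mean* aggregator, $P_{ij}$ is the fraction of the events of $i$ in the batch that involve $j$. We call Eq. 1 a *batch map*. Results that name no aggregator hold for both.

Additive feature and time encodings cancel in the difference of two runs on the same stream, so Eq. 1 describes how perturbations propagate. It is also the linearization of a smooth time-invariant module at an equilibrium shared by all vertices.

We assume that the *decay factor* $r=\rho(A)$, the spectral radius of $A$, is less than one. A module is *irreducible* if $A$ and $B$ have no common invariant subspace other than $0$ and $V$. Every module has a block upper triangular form with irreducible diagonal blocks.

### 3.1 Stability and the Critical Batch Size

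The joint spectral radius of a finite set of matrices is $\lim_n\max\|G_n\cdots G_1\|^{1/n}$. By Berger & Wang (1992), it exceeds one exactly when some finite product has spectral radius greater than one.

**Definition 1 (Batch Stability).** A module is *$b$-stable* if, for every $N$, the maps of batches with at most $b$ events on $N$ vertices have joint spectral radius at most one.

**Definition 2 (Critical Batch Size).** The *critical batch size* $b^*\in\{0,1,\dots,\infty\}$ is the supremum of the $b$ for which the module is $b$-stable, and is zero if there is none.

Thus, for $b>b^*$, some periodic stream amplifies a perturbation exponentially. Requiring exactly $b$ events per batch gives the same notion, since batches can be padded with events between two extra vertices. Stability passes to invariant subspaces and quotients of $V$, and hence to diagonal blocks.

## 4 THEORETICAL ANALYSIS OF BATCH STABILITY

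Definition 1 involves streams of every length on graphs of every size. Our first result reduces it to a condition on single batches.

**Theorem 1.** *An irreducible module is $b$-stable if and only if there are $p\in[1,\infty]$ and a norm $\varphi$ on $\mathbb R^d$ such that no batch of at most $b$ events increases*

$$\big\|\big(\varphi(s_1),\dots,\varphi(s_N)\big)\big\|_p .$$

Appendix A proves Theorem 1. Neither $p$ nor $\varphi$ depends on $N$. If $p=\infty$, copying a state costs nothing, and the same norm works for all batch sizes. If $p<\infty$, every copy counts, which limits the number of vertices that may read one state.

To quantify this limit, we use the *1-radius*

$$\rho_1(A,B)=\lim_{n\to\infty}\Big(\sum_{M_1,\dots,M_n}\|M_1\cdots M_n\|\Big)^{1/n},$$

where the sum runs over all $2^n$ words in $A$ and $B$.

**Theorem 2.** *(a) If $\rho_1(A,B)\le1$, then $b^*=\infty$. If $\rho_1(A,B)>1$, then*

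$$b^*<\frac{28\,d}{1-r}.$$

*(b) For every $d\ge2$ and $r\in(0,1)$, some module of dimension $d$ and decay factor $r$ satisfies*

$$\frac{d}{25(1-r)}-1\le b^*<\infty .$$

Appendix B proves part (a), and Appendix C.3 proves part (b). The bound does not depend on how far $\rho_1$ exceeds one. Consequently, weakening the coupling $B$ does not drive the safe batch size gradually to infinity. It stays below $28d/(1-r)$ and jumps to infinity when $\rho_1$ reaches one.

A finite positive threshold requires cancellation between messages. If $A$ and $B$ are entrywise nonnegative, then $\rho_1=\rho(A+B)$. A single event acts on two equal states as $A+B$, so in this case 1-stability already implies $b^*=\infty$.

## 5 THRESHOLDS FOR STRUCTURED MEMORY MODULES

### 5.1 Single-Channel Modules

Suppose that messages are scalars, so that $B=vc^\top$. The *impulse response* $h_k=c^\top A^kv$, $k\ge0$, records how a received message affects the messages that a vertex later sends. Assume $h\ne0$, and define its *gain* $g$ and *perplexity* $\Lambda$ by

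$$g=\sum_k|h_k|,\qquad w_k=\frac{|h_k|}{g},\qquad \Lambda=\exp\Big(-\sum_kw_k\ln w_k\Big).$$

The perplexity is the effective number of past messages that influence an outgoing one. Rescaling $B$ changes $g$ but not $\Lambda$.

**Definition 3 (Oscillating Response).** The response $h$ is *oscillating* if, for every $\ell\ge1$, the products $h_kh_{k+\ell}$ take both positive and negative values.

**Theorem 3.** *(a) If $g\le1$, then $b^*=\infty$. If $g>1$, then $b^*\le\Lambda/g$.*

*(b) If $h$ is oscillating, there is $\varepsilon>0$ such that, whenever $B$ is rescaled to a gain $g\in(1,1+\varepsilon)$,*

$$b^*=\lceil\Lambda\rceil-1 .$$

Appendix C proves Theorem 3. Just above unit gain, an oscillating module is therefore stable exactly when a batch holds fewer events than the effective number of messages a vertex remembers.

### 5.2 Commuting Modules

Next suppose that $AB=BA$. This covers leaky integrators ($A=rI$ with any $B$) and modules in which both matrices are complex diagonal. For $0<\delta<1$, let $b_{\rm mean}(\delta)$ and $b_{\rm last}(\delta)$ be the largest finite values of $b^*$ under the two aggregators, over commuting modules of all dimensions with $r\le1-\delta$. Let $\log^*x$ be the number of natural logarithms needed to bring $x$ to at most one.

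**Theorem 4.** *We have*

$$\frac1\delta-1\le b_{\rm mean}(\delta)<\frac{56}{\delta},\qquad b_{\rm last}(\delta)=(1+o(1))\log^*\frac1\delta\quad\text{as }\delta\to0 .$$

*Moreover, $b_{\rm last}(\delta)\le\log^*(1/\delta)+O(1)$, and $b_{\rm last}(\delta)\le21$ for $\delta\ge10^{-100}$.*

Appendix D proves Theorem 4. Under the mean aggregator, reading is mutual, so a gain at one end of an event can force a loss at the other. The last-message aggregator allows chains of one-way reads. A very short chain moves the loss to a vertex whose contribution is negligible.

### 5.3 Consequences for PRES

PRES mixes the new state, with weight $\gamma\in(0,1]$, with a prediction equal to the old state plus an estimated drift. Suppose that the mixed state is stored and the drift is treated as an external input. The module then becomes $(A_\gamma,B_\gamma)=((1-\gamma)I+\gamma A,\ \gamma B)$. The *joint eigenvalues* $(\alpha,\beta)$ of a commuting module are the pairs of diagonal entries in a simultaneous complex triangularization.

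**Proposition 1.** *Let $(A,B)$ commute, and let $\nu=\max(\operatorname{Re}\alpha+|\beta|)$ over its joint eigenvalues. If $\nu<1$, then $b^*(A_\gamma,B_\gamma)=\infty$ for all sufficiently small $\gamma$. If $\nu>1$, then $b^*(A_\gamma,B_\gamma)$ is finite for every $\gamma$, and under the last-message aggregator it is at most $\log^*\frac1{\gamma(1-r)}+O(1)$.*

The proof is in Appendix D.3. Apart from the boundary case $\nu=1$, smoothing either removes the last-message threshold or leaves it very small.

## 6 EXAMPLES

**Divergence with Two Events per Batch.** Identify $\mathbb R^2$ with $\mathbb C$, and take $A=a/\sqrt2$ and $B=\mathrm i a/\sqrt2$ with $0<a\le1$. A single event acts on its endpoints as $a$ times a unitary matrix, so the module is 1-stable. For $a=1$, either aggregator gives the following run from $(1,0,0)$.

| Batch | State after the batch |
|---|---|
| $\{1,2\},\{1,3\}$ | $(1,\mathrm i,\mathrm i)/\sqrt2$ |
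| $\{1,2\},\{1,3\}$ | $(0,\mathrm i,\mathrm i)$ |
| $\{1,2\}$ | $(-1/\sqrt2,\ \mathrm i/\sqrt2,\ \mathrm i)$ |
| $\{1,2\}$ | $(-1,0,\mathrm i)$ |
| $\{1,3\}$ | $(-\sqrt2,0,0)$ |

The product of the five maps has eigenvalue $-\sqrt2$. By continuity, $b^*=1$ for all $a<1$ close to one, although every single event strictly contracts its two endpoints.

**A Damped Oscillator.** Let $A$ be $r$ times a plane rotation by $\omega$, with $\omega/\pi$ irrational, and let $B$ be a multiple of $e_1e_1^\top$. Then $h_k\propto r^k\cos k\omega$ is oscillating (Appendix C.3), and

$$\ln\Lambda=\ln\sum_kr^k|\cos k\omega|+\ln\frac1r\sum_kkw_k-\sum_kw_k\ln|\cos k\omega| .$$

As $r\to1$, equidistribution shows that the three terms are $\ln\frac{2}{\pi(1-r)}$, $1$ and $1-\ln2$, up to $o(1)$. The threshold just above unit gain is thus asymptotic to $e^2/(\pi(1-r))$.

## 7 CONCLUSION

This paper treats temporal discontinuity as a change in the feedback structure of the memory. For linear modules, stability at a given batch size is characterized by a vertex-wise $\ell_p$ norm. The critical batch size is either infinite or at most a constant times the memory dimension times the memory horizon $1/(1-r)$. Within that range it can equal the perplexity of the impulse response, up to rounding, or be as small as an iterated logarithm.

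**Limitations and Future Work.** Our results concern worst-case streams and fixed parameters. For nonlinear modules they give only local instability, and they make no claim about accuracy on benchmarks. The proof of Theorem 1 does not bound the size of a diverging instance or its rate of divergence. Such bounds, and thresholds for random streams, remain open.

## A PROOF OF THEOREM 1

A nonincreasing norm bounds all products of batch maps, which gives sufficiency. For necessity, assume that the module is $b$-stable.

A *gate* on $V^n$ is either the map of a batch of at most $b$ events, or a convex combination of signed permutations of the $n$ vertices. Gates of the second kind include $x\mapsto tx$ for $|t|\le1$, and $(x,y)\mapsto(tx+(1-t)y,\ (1-t)x+ty)$ for $0\le t\le1$. A gate extended by the identity on further vertices is again a gate.

For finite lists $\mathbf x,\mathbf y$ of vectors, write $\mathbf x\rightsquigarrow\mathbf y$ if, after zeros are appended to both, a product of gates sends $\mathbf x$ to $\mathbf y$. This relation is transitive, is preserved by concatenation, and allows entries to be reordered or deleted.

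**Step 1: No nonzero list satisfies $\mathbf x\rightsquigarrow2\mathbf x$.** Suppose that $T\mathbf x=2\mathbf x\neq0$ in $V^n$, where $T$ is a product of gates, $L$ of which are batch maps. Then $\|T^k\|\ge2^k$ in the Euclidean operator norm. Expanding the convex combinations, we find a product of signed permutations and $kL$ batch maps with norm at least $2^k$. In particular, $L\ge1$.

Embed $V^n$ in $V^{2n}$ by $\mathbf s\mapsto(\mathbf s,-\mathbf s)$. On the image, a signed permutation is realized by an ordinary permutation of the $2n$ vertices. A batch map is realized by two batch maps, one on each half. Conjugating a batch map by a permutation gives a batch map, so all permutations can be moved to the left, where they do not affect the norm. Hence, for every $k$, some product of $2kL$ batch maps on $2n$ vertices has norm at least $2^k$. This contradicts $b$-stability.

**Step 2: The case $p=\infty$.** Let $\mathbf o=(e_1,\dots,e_d)$ list the standard basis, and let $\mathbf o^k$ be $k$ concatenated copies. Define

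$$W=\{x\in V:\ \mathbf o^k\rightsquigarrow(x)\text{ for some }k\}.$$

If all entries of $\mathbf x$ lie in $W$, then $\mathbf o^k\rightsquigarrow\mathbf x$ for some $k$. All entries of $G\mathbf x$ then lie in $W$, for every gate $G$. In particular, $W$ is convex and symmetric, and it contains a basis.

If $W\ne V$, its Minkowski functional $\varphi$ is a nonzero seminorm. If $\max_i\varphi(x_i)<1$, then all $x_i$ lie in $W$, so $\max_i\varphi((G\mathbf x)_i)\le1$. By homogeneity, no gate increases $\max_i\varphi(x_i)$, and we go to Step 5. In Steps 3 and 4 we assume $W=V$.

**Step 3: An additive potential.** Let $F$ be the real vector space with one basis symbol $[x]$ for each nonzero $x\in V$. Set $[0]=0$ and $[\mathbf x]=\sum_i[x_i]$. Let $K\subset F$ be the convex cone generated by the differences $[\mathbf x]-[\mathbf y]$ with $\mathbf x\rightsquigarrow\mathbf y$.

We claim that $-[\mathbf o]\notin K$. Otherwise, a finite linear system with integer coefficients has a nonnegative real solution, and therefore a nonnegative rational one. Clearing denominators and concatenating gives $\mathbf x\rightsquigarrow\mathbf y$ with $[\mathbf y]=[\mathbf x]+m[\mathbf o]$ for some integer $m\ge1$. Thus $\mathbf x\rightsquigarrow(\mathbf x,\mathbf o^m)$, and $\mathbf x\ne0$ because gates are linear. Repetition gives $\mathbf x\rightsquigarrow(\mathbf x,\mathbf o^{km})$ for every $k$. Since $W=V$, we obtain $\mathbf x\rightsquigarrow2\mathbf x$, contradicting Step 1.

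For each $x$, both $[x]$ and $k_x[\mathbf o]-[x]$ lie in $K$, for a suitable $k_x$. Together with the claim, this shows that

$$Q(f)=\inf\{t\in\mathbb R:\ t[\mathbf o]-f\in K\}$$

is finite and sublinear on $F$, with $Q(t[\mathbf o])=t$. The Hahn–Banach theorem gives a linear functional that is at most $Q$ and equals one at $[\mathbf o]$. It is nonnegative on $K$, because $Q(-f)\le0$ for $f\in K$.

Let $\mathcal C$ be the set of functions $\Phi:V\to\mathbb R$ such that

$$\Phi(0)=0,\qquad\sum_j\Phi(e_j)=1,\qquad \sum_i\Phi(y_i)\le\sum_i\Phi(x_i)\ \text{ whenever }\mathbf x\rightsquigarrow\mathbf y. \tag{2}$$

We have shown that $\mathcal C$ is nonempty. It is convex and closed under pointwise limits, and its members satisfy $0\le\Phi(x)\le k_x$. It is therefore compact in the product topology.

**Step 4: A homogeneous potential.** By the gates of the second kind, every $\Phi\in\mathcal C$ is even and midpoint convex, and satisfies $\Phi(tx+(1-t)y)\le\Phi(x)+\Phi(y)$. The last property makes $\Phi$ bounded on polytopes. A locally bounded midpoint convex function is convex, so $\Phi$ is convex, and $\Phi(2x)\ge2\Phi(x)$.

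Since gates are linear, $\Phi\mapsto\Phi(2\,\cdot)/\sum_j\Phi(2e_j)$ is a continuous self-map of $\mathcal C$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Hence some $\Phi\in\mathcal C$ satisfies $\Phi(2x)=2^p\Phi(x)$ for all $x$, with $1\le p<\infty$. Set

$$\Psi(x)=\int_1^2\Phi(tx)\,t^{-p}\,\frac{dt}{t}.$$

The function $\Phi(tx)t^{-p}$ is unchanged when $t$ is doubled, so $\Psi(ax)=|a|^p\Psi(x)$ for all real $a$. Moreover, $\Psi$ is nonzero, nonnegative and convex, and it satisfies the inequality in Eq. 2. Thus $\varphi=\Psi^{1/p}$, the Minkowski functional of $\{\Psi\le1\}$, is a nonzero seminorm with the required monotonicity.

**Step 5: The seminorm is a norm.** A single event sends $(x,0)$ to $(Ax,Bx)$. The kernel of $\varphi$ is therefore invariant under $A$ and $B$. By irreducibility it is zero. ∎

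## B PROOF OF THEOREM 2(a)

The first lemma is standard (Protasov, 1997). We include its short proof.

**Lemma 1.** *The number $\rho_1(A,B)$ is the infimum of those $\lambda$ for which some norm satisfies*

$$\varphi(Ax+By)\le\lambda\max\{\varphi(x),\varphi(y)\}\quad\text{for all }x,y. \tag{3}$$

*For a block triangular module, $\rho_1$ is the maximum of its values on the diagonal blocks.*

*Proof.* In the dual norm, Eq. 3 reads $\varphi^*(A^\top f)+\varphi^*(B^\top f)\le\lambda\varphi^*(f)$. Iterating gives $\rho_1\le\lambda$. Conversely, for $\lambda>\rho_1$, this inequality holds for $\varphi^*(f)=\sum_M\lambda^{-|M|}\|M^\top f\|$. Here $M$ runs over all words, including the empty word, and $|M|$ is its length.

A diagonal block has 1-radius at most that of the whole module. If the diagonal blocks of an upper triangular module satisfy Eq. 3 with norms $\varphi_j$, then $\max_j\varepsilon^{-j}\varphi_j(x^{(j)})$ satisfies it with constant $\lambda+O(\varepsilon)$. ∎

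**Lemma 2.** *Let $A$ have dimension at most $d$ and spectral radius at most $r<1$. In every operator norm with $\|A\|\le1$, we have $\|A^m\|\le\frac12$ for $m=\lfloor7d/(1-r)\rfloor$.*

*Proof.* Let $\Theta(z)=\prod_j\frac{z-\lambda_j}{1-\bar\lambda_jz}=\sum_kc_kz^k$, where the $\lambda_j$ are the eigenvalues of $A$ with multiplicity. The $c_k$ are real, and $\Theta(A)=0$ by the Cayley–Hamilton theorem.

For a single factor with $|\lambda_j|=s$, the sum of the absolute Taylor coefficients weighted by $R^k$ is $s+(1-s^2)R/(1-sR)$. This is at most $3$ for $R=1$, and at most $5$ for $R=2/(1+r)$. Such sums are submultiplicative, so

$$\sum_k|c_k|\le3^d,\qquad\sum_{k>m}|c_k|\le5^d\Big(\frac{1+r}2\Big)^{m+1}\le5^de^{-7d/2}.$$

The function $f(z)=z^m-\Theta(z)\sum_{k\le m}c_kz^{m-k}$ is holomorphic near the closed unit disc, and $f(A)=A^m$. On the unit circle $|\Theta|=1$, so $f(z)=\Theta(z)\sum_{k>m}c_kz^{m-k}$ there. The absolute Taylor coefficients of $f$ therefore sum to at most $(15e^{-7/2})^d<\frac12$. This sum bounds $\|f(A)\|$. ∎

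**Lemma 3.** *Let an irreducible module be $b$-stable, with $p$ and $\varphi$ as in Theorem 1. If $p=\infty$, then Eq. 3 holds with $\lambda=1$. If $p<\infty$, then*

$$\varphi(Ax+By)^p\le\varphi(x)^p+\frac1b\varphi(y)^p. \tag{4}$$

*Proof.* For $p=\infty$, use a single event. For $p<\infty$, use a star whose centre has state $y$ and whose $b$ leaves have state $x$. Every leaf becomes $Ax+By$. Discard the nonnegative contribution of the updated centre and divide by $b$. ∎

*Proof of Theorem 2(a).* Suppose that $\rho_1\le1$. For each $\lambda>1$, Lemma 1 gives a norm such that every batch multiplies $\max_i\varphi(s_i)$ by at most $\lambda$. Hence $b^*=\infty$.

Now suppose that the module is $b$-stable for some $b\ge28d/(1-r)$. We show that $\rho_1\le1$. By Lemma 1 we may pass to an irreducible block, keeping $d$ and $r$ as upper bounds. The cases $B=0$ and $p=\infty$ are immediate, so assume $B\ne0$ and Eq. 4.

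Taking $y=0$ gives $\|A\|_\varphi\le1$. With $m$ as in Lemma 2, we have $\|A^m\|_\varphi\le\frac12$ and $b\ge4m$. Put $\sigma=(m/b)^{1/p}\le4^{-1/p}$, and let $U$ be the unit ball of $\varphi$. Take $x,y_0,\dots,y_{m-1}\in U$ and set $z=\sum_{k<m}A^kBy_k$. Applying Eq. 4 $m$ times, starting from $\sigma x$, gives

$$\varphi(\sigma A^mx+z)^p\le\sigma^p+m/b=2\sigma^p .$$

Consequently,

$$\varphi(A^mx+z)\le2^{1/p}\sigma+\frac{1-\sigma}2\le\sqrt\sigma+\frac{1-\sigma}2\le1 .$$

By induction on blocks of $m$ terms, the set $C$ of all finite sums $\sum_kA^kBy_k$ with $y_k\in U$ is contained in $U$. It is convex and symmetric, and $AC+BC\subseteq AC+BU=C$. Its span is invariant and nonzero, so it equals $V$. The Minkowski functional of $C$ is thus a norm satisfying Eq. 3 with $\lambda=1$. ∎

## C PROOFS OF THEOREM 3 AND THEOREM 2(b)

### C.1 Proof of Theorem 3(a)

A word containing $j\ge1$ copies of $B$ has the form $A^{k_0}v\,h_{k_1}\cdots h_{k_{j-1}}\,c^\top A^{k_j}$. The norms of all such words sum to $O(g^{j-1})$, because $\sum_k\|A^k\|<\infty$. If $g\le1$, it follows that $\sum_M\lambda^{-|M|}\|M\|<\infty$ for all $\lambda>1$. Hence $\rho_1\le1$ and $b^*=\infty$.

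Now let $g>1$, and suppose that the module is $b$-stable. Restrict it to the span of the vectors $A^kv$, and take the quotient by the vectors $x$ with $c^\top A^kx=0$ for all $k$. This preserves $h$ and $b$-stability. The result is irreducible: a nonzero invariant subspace contains some $x$ with $c^\top x\ne0$, hence contains $v$, and hence is the whole space.

Take $p$ and $\varphi$ from Theorem 1, and let $1/p+1/q=1$. Let $y$ maximize $c^\top y$ on the unit ball of $\varphi$, with value $\mu>0$. Apply Lemma 3 repeatedly, starting from zero, with partner states $u_ky$. For every finitely supported real sequence $u$, this gives

$$\varphi\Big(\mu\sum_ku_kA^kv\Big)\le b^{-1/p}\|u\|_p .$$

Since $|c^\top x|\le\mu\varphi(x)$, we obtain $|\sum_kh_ku_k|\le b^{-1/p}\|u\|_p$. Thus $\|h\|_q\le b^{-1/p}$.

Jensen's inequality gives $\sum_kw_k^q\ge\Lambda^{-(q-1)}$, so $\|h\|_q\ge g\Lambda^{-1/p}$. This also holds for $q=\infty$, since $\max_kw_k\ge1/\Lambda$. Therefore $1<g\le(\Lambda/b)^{1/p}$. It follows that $p<\infty$ and $b\le\Lambda/g^p\le\Lambda/g$. ∎

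### C.2 Proof of Theorem 3(b)

Let $\Gamma_p$ be the norm of convolution with $h$ on real $\ell_p(\mathbb Z)$. The next lemma is a small-gain argument, in which each vertex measures time by its own updates.

**Lemma 4.** *If $b\,\Gamma_p^p<1$ for some $1\le p<\infty$, then the module is $b$-stable.*

*Proof.* Run any finite sequence of batches on $N$ vertices. Number the updates of each vertex $i$ by $t=0,1,\dots$. Just before update $t$, set $y_i(t)=c^\top s_i$ and $u_i(t)=\sum_jP_{ij}c^\top s_j$. The state of $i$ after $t$ updates is

$$A^ts_i^{\rm init}+\sum_{k<t}A^kv\,u_i(t-1-k). \tag{5}$$

Taking norms over all pairs $(i,t)$ gives $\|y\|_p\le C_0\|s^{\rm init}\|+\Gamma_p\|u\|_p$, where $C_0$ does not depend on the sequence of batches.

Within a batch, only active vertices are read, the rows of $P$ sum to one, and its columns sum to at most $b$. Jensen's inequality, summed over batches, gives $\|u\|_p^p\le b\|y\|_p^p$. Since $b^{1/p}\Gamma_p<1$, we obtain $\|u\|_p=O(\|s^{\rm init}\|)$ uniformly. Eq. 5 then bounds all states. ∎

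**Lemma 5.** *If $h$ is oscillating and $g=1$, then $\limsup_{p\to\infty}\Gamma_p^p\le1/\Lambda$.*

*Proof.* Fix an integer $S\ge1$ and $\eta\in(0,1)$. Put $\theta_k=1$ for $0\le k<S$, and $\theta_k=2^{-k}$ for $k\ge S$. For $u\in\ell_p$, let $y=h*u$ and $E_t=\sum_k\theta_k|u_{t-k}|^p$. Hölder's inequality gives $|y_t|^p\le C_pE_t$, where

$$C_p=\Big(\sum_kw_k(w_k/\theta_k)^{1/(p-1)}\Big)^{p-1}\ \xrightarrow[p\to\infty]{}\ \Lambda^{-1}\,2^{\sum_{k\ge S}kw_k}.$$

This is the convergence of power means to the geometric mean. The sums are finite for large $p$ because $w_k$ decays geometrically.

Call $t$ *heavy* if $|y_t|^p>\eta E_t$. For a heavy $t$ we have $y_t\ne0$ and $|u_{t-k}|\le M_k|y_t|$, where $M_k=(2^k/\eta)^{1/p}\ge1$. If $h_j\ne0$ and $h_ju_{t-j}y_t\le0$, then

$$1=\sum_k\frac{h_ku_{t-k}}{y_t}\le\sum_kw_kM_k-w_j .$$

The right-hand side tends to $1-w_j<1$ as $p\to\infty$. Hence, for each fixed $j$ with $h_j\ne0$ and all large $p$, every heavy $t$ satisfies $h_ju_{t-j}y_t>0$. The required size of $p$ does not depend on $u$ or $t$.

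For each $1\le\ell<S$, fix two indices $k$ at which $h_kh_{k+\ell}$ has opposite signs. Suppose that $t$ and $t+\ell$ are both heavy and $p$ is large. At both indices,

$$h_ku_{t-k}y_t>0\qquad\text{and}\qquad h_{k+\ell}u_{t-k}y_{t+\ell}>0 .$$

Both products $h_kh_{k+\ell}$ then have the sign of $y_ty_{t+\ell}$, a contradiction. So heavy times are at least $S$ apart, and

$$\sum_{t\text{ heavy}}E_t\le(1+2^{1-S})\|u\|_p^p .$$

The other times contribute at most $\eta(S+1)\|u\|_p^p$ to $\|y\|_p^p$. Thus $\Gamma_p^p\le C_p(1+2^{1-S})+\eta(S+1)$ for large $p$. Let $p\to\infty$, then $\eta\to0$, and finally $S\to\infty$. ∎

To prove Theorem 3(b), set $b=\lceil\Lambda\rceil-1<\Lambda$. By Lemma 5, some $p$ satisfies $b\,\Gamma_p^p<1$ at unit gain. Since $\Gamma_p$ is proportional to $g$, this remains true for $g\in(1,1+\varepsilon)$. Lemma 4 gives $b^*\ge b$, and part (a) gives $b^*<\Lambda$. ∎

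### C.3 Proof of Theorem 2(b)

Any sequence $a_k\cos k\omega$ with all $a_k>0$ and $\omega/\pi$ irrational is oscillating. Indeed,

$$2\cos k\omega\,\cos(k+\ell)\omega=\cos\ell\omega+\cos(2k+\ell)\omega ,$$

where $|\cos\ell\omega|<1$ and the values of the last term are dense in $[-1,1]$.

Let $m=\lfloor d/2\rfloor\ge d/3$. Let $Z$ be the $m\times m$ shift matrix, with $Ze_j=e_{j+1}$ and $Ze_m=0$, and let $R_\omega$ be the plane rotation by $\omega=3/2$. Take

$$A=(rI+(1-r)Z)\otimes R_\omega,\qquad v=e_1\otimes e_1,\qquad c=\mathbf 1\otimes e_1,$$

adding a zero coordinate if $d$ is odd. Then $\rho(A)=r$, and $h_k=\Pr[\operatorname{Bin}(k,1-r)<m]\cos k\omega$ is oscillating.

By Markov's inequality, the probability is at least $\frac12$ for $k\le L:=m/(2(1-r))$. Also, $|\cos k\omega|+|\cos(k+1)\omega|\ge\sin\omega$. Pair consecutive indices in $[0,L]$, leaving $k=0$ unpaired if necessary. Since $\max_k|h_k|=1$, we obtain

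$$\Lambda\ge\frac1{\max_kw_k}=\sum_k|h_k|\ge\frac{L\sin\omega}4\ge\frac{d}{25(1-r)} .$$

Rescale $B$ to a gain just above one and apply Theorem 3(b). ∎

## D PROOFS OF THEOREM 4 AND PROPOSITION 1

Commuting matrices have a common complex eigenvector. Hence an irreducible block of a commuting module is multiplication by two scalars $\alpha,\beta$ on $\mathbb R$ or $\mathbb C$. Its 1-radius is $|\alpha|+|\beta|$. For a given $p<\infty$, we call $m_j=|s_j|^p$ the *mass* of vertex $j$.

### D.1 Upper Bounds

If $b^*<\infty$, then Theorem 2(a) and Lemma 1 give a block with $|\alpha|+|\beta|>1$. It suffices to bound the critical batch size of this block. Theorem 2(a) with $d\le2$ gives $b_{\rm mean}(\delta)<56/\delta$.

For the last-message aggregator, define $t_0=1$ and $t_{j+1}=\exp(-t_j^{-1/2})$. Let $L$ be the least index with $t_L\le\delta$. The numbers $U_j=t_j^{-1/2}$ satisfy $U_{j+1}=e^{U_j/2}\ge eU_j/2$, so

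$$\sum_j\sqrt{t_j}\le\frac1{1-2/e}<4 .$$

Once $U_j\ge4\ln4$, we also have $U_{j+1}/4\ge e^{U_j/4}$. Thus $L\le\log^*(1/\delta)+O(1)$. Direct computation gives $U_6>231$ and hence $t_7<10^{-100}$. It therefore suffices to prove $b^*\le L+14$.

Suppose that the block is $(L+15)$-stable, and take $p$ and $\varphi$ from Theorem 1. Lemmas 1 and 3 show that $p<\infty$. Multiplying all states by a unit scalar $\zeta$ commutes with batch maps. Averaging $\varphi(\zeta\,\cdot)^p$ over $\zeta$ therefore shows that no batch of at most $L+15$ events increases the total mass.

Consider the batch that first joins 14 leaves to a vertex $v_0$, and then lists $\{v_0,v_1\},\dots,\{v_L,v_{L+1}\}$ in this order. Each leaf reads $v_0$, and each $v_j$ with $j\le L$ reads $v_{j+1}$. Give mass $1/e$ to each leaf, mass $t_j$ to $v_j$ for $j\le L$, and mass zero to $v_{L+1}$. Choose phases successively, from $v_L$ toward the leaves, so that the two terms of Eq. 1 have the same argument at $v_{L-1},\dots,v_0$ and at every leaf.

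Put $\kappa=1-|\alpha|$, so that $\delta\le\kappa\le1$ and $|\beta|>\kappa$. If one of these vertices has mass $m$ and reads mass $m'$, its new mass is at least

$$\big((1-\kappa)m^{1/p}+\kappa m'^{1/p}\big)^p\ge m^{1-\kappa}m'^{\kappa}\ge m+\kappa m\ln\frac{m'}m .$$

Each leaf thus gains at least $\kappa/e$. For $j<L$, the vertex $v_j$ loses at most $\kappa t_j\ln(1/t_{j+1})=\kappa\sqrt{t_j}$. The last two vertices together lose at most $t_L\le\kappa$. The total mass increases by at least $\kappa(14/e-5)>0$, a contradiction.

### D.2 Lower Bounds

Take $\alpha=1-\delta$ and $\beta=\mathrm i\delta$. For the values of $b$ given below, we show that for large $p$ every batch of at most $b$ events has $\ell_p$ operator norm strictly less than one on its active vertices. There are finitely many such batches up to relabelling, so the same holds for $\beta=\mathrm i(\delta+\varepsilon)$ with small $\varepsilon>0$. That module has $\rho_1=1+\varepsilon$, and hence $b\le b^*<\infty$.

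Normalize so that $\max_j|s_j|=1$ over the vertices under consideration. Call $j$ *aligned* if $\operatorname{Re}(\bar s_j\,\mathrm is_k)>0$ for every $k$ with $P_{jk}>0$. This expression is antisymmetric in $j$ and $k$. Two vertices that read each other therefore cannot both be aligned.

If $j$ is not aligned, let $k$ witness the failure. Since $P_{jk}\ge1/b$, the new state of $j$ has modulus at most

$$\sqrt{(1-\delta)^2+\delta^2P_{jk}^2}+\delta(1-P_{jk})\le\chi<1,$$

where $\chi$ depends only on $\delta$ and $b$. Its new mass is at most $\chi^p$.

**Mean Aggregator.** Reading is mutual, so aligned vertices read only unaligned ones. By Jensen's inequality and the column-sum bound on $P$, the new total mass is at most

$$(1-\delta)\sum_{j\text{ aligned}}m_j+\delta b\sum_{j\text{ unaligned}}m_j+2b\chi^p .$$

The old total mass is at least one. The ratio of new to old mass is thus at most $\max\{1-\delta,\delta b\}+2b\chi^p$. For $b<1/\delta$ and large $p$, this is less than one. Hence $b_{\rm mean}(\delta)\ge1/\delta-1$.

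**Last-Message Aggregator.** Let $\pi(j)$ be the vertex read by $j$. The last event of $\pi(j)$ is later than that of $j$, unless the two are the same event. Each component of the graph $j\to\pi(j)$ therefore has exactly one cycle, of length two, and at most $b+1$ vertices. The batch map acts separately on these components, so we treat and normalize one at a time. Choose an unaligned vertex of the cycle as the root. Every vertex reaches the root in at most $b$ steps of $\pi$.

Let $\exp^{(b)}$ denote the $b$-fold iterate of $\exp$, and assume that

$$\exp^{(b)}(4b)\le2/\delta. \tag{6}$$

Suppose that, for arbitrarily large $p$, some normalized state on some component does not lose mass. Pass to a subsequence on which the rooted component is fixed and the masses converge to numbers $m_j\in[0,1]$ with maximum one. By Dini's theorem, $((1-\delta)m^{1/p}+\delta m'^{1/p})^p$ decreases to $m^{1-\delta}m'^\delta$ uniformly on $[0,1]^2$. The new mass of the root tends to zero. Hence

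$$\sum_{j\ne\text{root}}D_j\ge m_{\rm root},\qquad\text{where }D_j=m_j^{1-\delta}m_{\pi(j)}^\delta-m_j .$$

The weighted AM–GM inequality gives $D_j\le\delta$. It follows that $m_{\rm root}\le b\delta$, and that $D_j\ge-b\delta$ for every non-root vertex $j$.

Put $X_j=4b/m_j$. If $X_j\le2/\delta$, then $m_j\ge2b\delta$. So $j$ is not the root, and

$$\Big(\frac{m_{\pi(j)}}{m_j}\Big)^\delta\ge1-\frac{b\delta}{m_j}\ge\exp\Big(-\frac{2b\delta}{m_j}\Big).$$

This gives $X_{\pi(j)}\le X_je^{X_j/2}\le e^{X_j}$. Start at a vertex of mass one, where $X_j=4b$, and follow $\pi$ for $b$ steps. By Eq. 6, every vertex visited has $X_j\le2/\delta$, so none is the root. This is a contradiction.

The largest $b$ satisfying Eq. 6 is $(1-o(1))\log^*(1/\delta)$, which completes the proof of Theorem 4. ∎

### D.3 Proof of Proposition 1

By Lemma 1,

$$\rho_1(A_\gamma,B_\gamma)=\max_{(\alpha,\beta)}\big(|1-\gamma+\gamma\alpha|+\gamma|\beta|\big).$$

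This is at least $1+\gamma(\nu-1)$ for every $\gamma$, and it equals $1+\gamma(\nu-1)+O(\gamma^2)$ as $\gamma\to0$. The smoothed module commutes and has decay factor at most $1-\gamma(1-r)$. The claims now follow from Theorems 2(a) and 4. ∎
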